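\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hypertexnames=false]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lap}{\lessapprox}

\title{The Exact SIS Threshold Under Sparsification:\\
$\widetilde O(n^{4/3})$ Edges Suffice for Unweighted Graphs\\ over Polynomial Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

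\begin{document}
\maketitle

\begin{abstract}
The adjacency spectral radius governs the mean-field SIS threshold, but not in general
that of the SIS Markov process, in which hubs can reinfect one another for a very long
time. We sparsify the Markov process itself. For any polynomial time horizon and fixed
$\eps$, every unweighted $n$-vertex graph has a Laplacian sparsifier with
$\widetilde O(n^{4/3})$ edges that preserves the infection rate needed to survive to the
horizon, up to a factor $e^{\pm\eps}$ in the rate and a factor $4$ in the horizon. For
power-law degree sequences the size is $\widetilde O(n)$. At rates up to $e^{-\eps}$
times this threshold, and after a polylogarithmic initial period, the sparsifier also
preserves all point-to-point infection probabilities, up to a factor $e^{\pm\eps}$ in the
rates and an inverse-polynomial additive error. For this last guarantee the exponent
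$4/3$ is optimal. The proof reduces the epidemic to a hybrid process that is stochastic
near the hubs and linear elsewhere.
\end{abstract}

\section{Introduction}\label{sec:intro}

Contact networks are sparsified so that stochastic epidemics can be simulated on them
cheaply. Mercier, Scarpino and Moore~\cite{mercier} found that effective-resistance
sampling~\cite{ss} does this well for SIR dynamics on a mobility network.
Steier~\cite{steier} gave theoretical support by bounding the change in the adjacency
spectral radius $\lambda_1(A_G)$, whose reciprocal is the mean-field (NIMFA) threshold of
the SIS model. As that paper notes, this is a proxy for the threshold of the process
that is actually simulated.

The difference is caused by hubs. At infection rate $\beta<1$, a star with $D$ leaves can
hold the infection for a time exponential in $\beta^2D$~\cite{bbcs,mvy}. During that
time, even a route of polynomially small probability can carry it to another hub.
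Survival thus depends on rare transmissions and on rare extinctions. On a finite graph
the threshold must be defined relative to a horizon, and we write $\beta_G(t)$ for the
least rate at which the epidemic, started from full infection, survives to time $t$ with
probability $1/2$. Polynomial horizons are needed, since even subcritical epidemics on
sparse random graphs can last for polynomial time~\cite{nguyensly}. We ask:

\begin{quote}
\emph{How many edges does a Laplacian sparsifier need in order to preserve the threshold
and the long-time infection probabilities of the exact SIS process?}
\end{quote}

\noindent We know of no published guarantee of this kind. The bounds of~\cite{steier}
concern $\lambda_1$. Fitz-Gibbon et al.~\cite{fitz} design sparsifiers for linear
diffusion and test them empirically on nonlinear dynamics. The approximation theorems of
Sridhar and Kar~\cite{sridhar} compare a stochastic process with its mean-field equation
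over bounded time intervals. Ganesh, Massouli\'e and Towsley~\cite{gmt} prove fast
extinction below $1/\lambda_1$ and slow extinction under an isoperimetric condition, with
a gap between the two.

Our proof draws on several earlier ideas. The picture of hubs that reinfect one another
through the rest of the graph appears in~\cite{bcp,fsp}, and treating a core exactly and
its periphery coarsely has been used as a numerical method~\cite{hybrid}. We justify a
reduction of this type by the standard generator method for duality~\cite{liggett}.

\paragraph{Contributions.}
Throughout, $G$ is unweighted and $\widetilde O$ hides powers of $\eps^{-1}\log T$, where
$T\geq n$ is the horizon.

\begin{enumerate}[label=(\alph*),nosep]
\item \emph{A sparsifier for the exact process.}
Theorem~\ref{thm:main} gives a reweighted subgraph $H$ with $\widetilde O(n^{4/3})$ edges
that preserves the Laplacian and $\lambda_1$, and satisfies
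\[
e^{-\eps}\beta_G(t/4)\leq\beta_H(t)\leq e^{\eps}\beta_G(4t)
\]
for all $t$ between a polylogarithm and $T$. For these $t$ and all
$\beta\leq e^{-\eps}\beta_G(T)$, it also preserves point-to-point infection
probabilities and single-seed survival probabilities, up to a factor $e^{\pm\eps}$ in the
rates and an additive $T^{-10}$. No spectral gap or delocalization is assumed. For
power-law and nearly regular graphs the size is $\widetilde O(n)$
(Corollary~\ref{cor:families}).

\item \emph{Reduction to the hubs.}
If the graph is subcritical once its hubs are removed, then outside a core around the
hubs the epidemic can be replaced by a linear differential equation. Up to time $T$, and
for initial and target sets with few non-hubs, this costs only a small change in the
recovery rate (Theorem~\ref{thm:reduction}).

\item \emph{Lower bounds.}
The point-to-point guarantee requires $n^{4/3}/\operatorname{polylog}n$ edges
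(Theorem~\ref{thm:lower}). The Laplacian condition alone allows both $\lambda_1$ and the
exact threshold to change by a factor of order $n^{1/4}$
(Proposition~\ref{prop:deletion}). This answers the edge-deletion problem
of~\cite{steier}.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:prelim} collects tools. Section~\ref{sec:meanfield} treats graphs
without hubs, and Section~\ref{sec:reduction} proves the reduction.
Section~\ref{sec:sparsifier} constructs the sparsifier. Section~\ref{sec:lower} contains
the lower bounds, and Section~\ref{sec:discussion} the remaining questions.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m\geq1$ edges, degrees $d_v$, maximum
degree $\Delta$, adjacency matrix $A_G$ and Laplacian $L_G$. Put
$\lambda=\lambda_1(A_G)$, and let $R_e$ be the effective resistance of the edge $e$. Then
\begin{equation}\label{eq:basic}
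m\leq n\lambda/2,\qquad \Delta\leq\lambda^2,\qquad
\sum_v d_v^2=\|A_G\one\|_2^2\leq n\lambda^2,\qquad \sum_eR_e\leq n.
\end{equation}
Inequalities between vectors or matrices are entrywise, except for the semidefinite order
$\preceq$. We write $W_{XY}$ for a block of a matrix $W$, and $g(S)=\sum_{u\in S}g(u)$.

A \emph{rate matrix} is a symmetric nonnegative matrix $W$ with zero diagonal. In the SIS
process $\xi_t\subseteq V$, an infected vertex $u$ infects $v$ at rate $W_{uv}$ and
recovers at rate $\gamma_u$. We use its graphical construction~\cite{liggett}: $\xi^X_t$
is the set of vertices reached at time $t$ by an infection path from $X$. Let
\[
p_{W,\gamma}(t;X,Y)=\Pr[\xi_t^X\cap Y\neq\emptyset].
\]
This is nondecreasing in $W$ and nonincreasing in $\gamma$, and
$p_{W,\gamma}(ct)=p_{cW,c\gamma}(t)$. The usual first-moment bound~\cite{gmt} is
\begin{equation}\label{eq:first}
p_{W,\gamma}(t;V,V)\leq n\exp\bigl((\lambda_1(W)-\min_u\gamma_u)\,t\bigr).
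\end{equation}

\begin{definition}[Exact threshold]
For a weighted graph $F$, let $p_F^{\eta}(\beta,t;X,Y)$ be $p_{W,\gamma}(t;X,Y)$ with
$W=e^\eta\beta A_F$ and $\gamma\equiv e^{-\eta}$. Write $p_F=p_F^0$, and set
\[
s_F(\beta,t)=p_F(\beta,t;V,V),\qquad
\beta_F(t)=\inf\{\beta\geq0: s_F(\beta,t)\geq 1/2\}.
\]
\end{definition}

The function $s_F$ is continuous in $\beta$, and $\beta_F(t)$ is nondecreasing in $t$. The
Markov property and monotonicity give $s_F(\beta,2t)\leq s_F(\beta,t)^2$.

\paragraph{Parameters.}
Fix $\eps\in(0,1/2]$ and $T\geq n$, and let
\[
Q=\lceil C_0\,\eps^{-1}\log T\rceil,
\]
where $C_0$ is a sufficiently large absolute constant. In the auxiliary results we assume
$Q\leq n$. A quantity is \emph{negligible} if it is at most $T^ce^{-Q/c}$ for an absolute
constant $c$ that does not depend on $C_0$. We choose $C_0$ last, so that every negligible
quantity below is at most $T^{-10}$. We write $a\lap b$ if $a-b$ is at most a negligible
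quantity.

We use the matrix Bernstein inequality~\cite{tropp}. For independent centered symmetric
$n\times n$ matrices with $\|X_i\|_2\leq b$ and $\|\sum_i\E X_i^2\|_2\leq v$,
\[
\Pr\Bigl[\bigl\|\textstyle\sum_iX_i\bigr\|_2\geq z\Bigr]
\leq2n\exp\Bigl(-\dfrac{z^2/2}{v+bz/3}\Bigr).
\]

\begin{lemma}[Stars {\cite[Lemma~3.1]{mvy}}]\label{lem:star}
There is $c_1>0$ such that the following holds on a star with $D$ leaves, infection rate
$\beta<1$ and recovery rate $1$.
\begin{enumerate}[label=(\roman*),nosep]
\item Started from the center, $|\xi_1|>\beta D/(4e)$ with probability at least
$e^{-1}(1-e^{-c_1\beta D})$.
\item If $\beta^2D>64e^2$ and $|\xi_0|>\beta D/(16e)$, the process survives to time
$e^{c_1\beta^2D}$ with probability at least $1-e^{-c_1\beta^2D}$.
\end{enumerate}
\end{lemma}

In the next lemma, $Z_t$ is a linear function of a bounded Markov process that moves by
jumps at bounded rates and by a differential equation. Its drift is written
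$\mu_t^+-\mu_t^-$. Here $\mu^+$ is the sum of rate times size over the upward jumps, plus
a nonnegative continuous part, and $\mu^-$ is the analogous downward quantity.

\begin{lemma}[Drift bound]\label{lem:drift}
Suppose that the jumps of $Z$ have size at most $b$, that $\mu^+\leq n^2b$, and that
$Z_0\leq y$. Let $\tau\leq2T$ be a stopping time and $0<\alpha\leq1$. If
$\mu_t^+\leq(1-\alpha)\mu_t^-$ whenever $t<\tau$ and $Z_t\geq y$, then for $z>0$,
\[
\Pr\Bigl[\sup_{t\leq\tau}Z_t> y+z\Bigr]\leq(1+2n^2T)\,e^{-\alpha z/(2b)}.
\]
\end{lemma}

\begin{proof}
Let $\theta=\alpha/(2b)$. Since $e^s-1\leq s+s^2$ for $|s|\leq1$, the drift of
$e^{\theta(Z-y)}$ is at most
\[
\theta e^{\theta(Z-y)}\bigl[(1+\alpha/2)\mu^+-(1-\alpha/2)\mu^-\bigr].
\]
Before $\tau$, this is at most $0$ if $Z\geq y$ and at most $n^2$ otherwise. Apply
optional stopping and Markov's inequality.
\end{proof}

\section{Survival Without Hubs}\label{sec:meanfield}

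We first show that a supercritical rate matrix with small rows sustains the epidemic.
This will let us assume that the graph is subcritical once its hubs are removed.

\begin{proposition}[Mean-field survival]\label{prop:mf}
Let $W$ be a rate matrix on at most $n$ vertices, with $\|W\be_v\|_2\leq Q^{-10}$ for all
$v$ and $\lambda_1(W)\geq e^{1/Q}$. With recovery rate $1$, the process started from full
infection survives to time $T$ with probability at least $3/4$.
\end{proposition}

\begin{proof}
Put $\sigma=Q^{-10}$ and $\rho=Q^{-3}$.

\textbf{Step 1: Creating a spectral gap.}
Choose a set $P$ maximizing $\log\lambda_1(W_{PP})-Q^{-2}\log_2|P|$. Then $P$ is
connected and $\lambda_1(W_{PP})\geq e^{1/(2Q)}$. We use the classical nodal-domain
argument. A second eigenvector $f$ of $W_{PP}$ takes both signs. Since
$W_{PP}f_+\geq W_{PP}f$, the restriction of $W$ to $\{f>0\}$ has top eigenvalue at least
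$\lambda_2(W_{PP})$. The same holds for $\{f<0\}$. One of these sets has at most $|P|/2$
elements, so maximality gives $\lambda_2(W_{PP})\leq e^{-Q^{-2}}\lambda_1(W_{PP})$.

Scale $W_{PP}$ down to a matrix $M$ with $\lambda_1(M)=1+\rho$. Then
$\lambda_2(M)\leq1-\rho-Q^{-2}/2$. The unit Perron vector $\phi$ of $M$ has
$b:=\|\phi\|_\infty\leq\sigma$, by the eigenvalue equation and Cauchy--Schwarz. For
$v\in P$ let
\[
g_v=\int_0^{1/\rho}e^{s(M-(1-\rho)I)}M\be_v\,ds.
\]
Nonnegativity of $M$ and the spectral theorem give
\begin{gather*}
g_v\geq\tfrac12M\be_v,\qquad\|g_v\|_\infty\leq8\sigma/\rho,\qquad
\langle\phi,g_v\rangle\leq8b/\rho,\\
Mg_v-(1-\rho)g_v\leq e^{(M-(1-\rho)I)/\rho}M\be_v\leq8b\phi+\sigma e^{-Q/2}\one.
\end{gather*}

\textbf{Step 2: A restricted process.}
Let $a=Q^4b$, so that $ab\leq\sigma$. Form $S_0$ by including each $u\in P$ independently
with probability $2a\phi(u)$. Then $\phi(S_0)$ has mean $2a$ and variance at most $2ab$.
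Each $g_v(S_0)$ has mean at most $16\sigma/\rho$ and summands at most $8\sigma/\rho$. By
the Chebyshev and Chernoff inequalities we can fix $S_0$ with
\[
a\leq\phi(S_0)\leq3a,\qquad g_v(S_0)\leq\rho/8\quad\text{for all }v\in P.
\]
Run the SIS process $S_t$ with matrix $M$ from $S_0$, suppressing infections whenever
$\phi(S_t)>a$. It is dominated by the original process, and $\phi(S_t)\leq3a$ always.

\textbf{Step 3: Few infections are wasted.}
For $Z=g_v(S_t)$ we have $\mu^-=Z$ and
\[
\mu^+\leq(Mg_v)(S_t)\leq(1-\rho)Z+25\sigma.
\]
This is at most $(1-\rho/2)Z$ when $Z\geq\rho/8$. Lemma~\ref{lem:drift} applies with
$y=z=\rho/8$, and its exponent is $\rho^3/(256\sigma)=Q/256$. Hence, outside an event of
negligible probability,
\begin{equation}\label{eq:waste}
(M\one_{S_t})(v)\leq2g_v(S_t)\leq\rho/2\qquad\text{for all }v\in P,\ t\leq T.
\end{equation}

\textbf{Step 4: Survival.}
While \eqref{eq:waste} holds and $\phi(S_t)\leq a$, the process $\phi(S_t)$ has downward
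drift $\phi(S_t)$ and upward drift
\[
(1+\rho)\phi(S_t)-\sum_{v\in S_t}(M\one_{S_t})(v)\,\phi(v)\geq(1+\rho/2)\phi(S_t).
\]
Apply Lemma~\ref{lem:drift} to $-\phi(S_t)$ with $\alpha=\rho/3$, $y=-a$ and $z=a/2$,
stopping when \eqref{eq:waste} fails. The exponent is $Q/12$. So $\phi(S_T)\geq a/2$
except with negligible probability.
\end{proof}

\section{Reduction to the Hubs}\label{sec:reduction}

Fix a set $V_1\subseteq V$ of \emph{hubs} and a \emph{core} $U\supseteq V_1$. Let
$V_0=V\setminus V_1$, and call $B=V\setminus U$ the \emph{bulk}. Put $r=1-1/(4Q)$.

\begin{definition}[Tame matrices]\label{def:tame}
A rate matrix $W$, with $M=W_{V_0V_0}$, is \emph{tame} if
\begin{enumerate}[label=(T\arabic*),nosep]
\item $\|W\be_v\|_2\leq Q^{-10}$ for all $v\in V_0$;
\item $\lambda_1(M)\leq1-1/(2Q)$;
\item the vector $\psi_W=\sum_{j\geq0}r^{-j}M^jW_{V_0V_1}\one$ is at most $Q^{-5}$ on $B$.
\end{enumerate}
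Recovery rates are \emph{admissible} if they are constant in time and at least $1-Q^{-2}$
on $V_0$. At hubs they may be any nonnegative step functions of time. A set is
\emph{light} if it contains at most $Q$ vertices of $V_0$.
\end{definition}

Condition (T3) says that a bulk vertex is rarely infected, even if no hub ever recovers.

\begin{definition}[Hybrid process]
The hybrid process $x_t$ has $x_t(u)\in\{0,1\}$ for $u\in U$. This coordinate jumps from
$0$ to $1$ at rate $(Wx_t)(u)$, and back at rate $\gamma_u$. On the bulk,
\begin{equation}\label{eq:ode}
\dot x_t(v)=(Wx_t)(v)-\gamma_vx_t(v),\qquad v\in B.
\end{equation}
Start it from $x_0=\one_Y$, with the recovery rates on $[0,t]$ reversed in time, and put
\[
\hat p_{W,\gamma}(t;X,Y)=1-\E\prod_{u\in X}(1-x_t(u))_+ .
\]
\end{definition}

In the \emph{capped} hybrid process, the term $(Wx_t)(v)$ in \eqref{eq:ode} is replaced
by its minimum with $Q^{-3}$. For admissible rates this process stays in $[0,1]^V$. It
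agrees with the hybrid process until the cap is exceeded.

\subsection{Infection Pressure in the Bulk}

\begin{lemma}[Small pressure]\label{lem:pressure}
Let $W$ be tame and $\gamma$ admissible. Let $x_t$ be either $\one_{\xi_t}$ or the capped
hybrid process, started from a light set. Except with negligible probability,
$(Wx_t)(v)<Q^{-3}$ for all $v\in B$ and $t\leq2T$.
\end{lemma}

\begin{proof}
Fix $v\in B$. Let $g=\sum_{j\geq0}r^{-j}M^{j+1}\be_v$, a vector on $V_0$. Tameness and
the symmetry of $M$ give
\[
g\geq M\be_v,\qquad Mg\leq rg,\qquad\|g\|_\infty\leq4Q^{-9},\qquad
\langle g,W_{V_0V_1}\one\rangle\leq\psi_W(v)\leq Q^{-5}.
\]
For $Z_t=\sum_{u\in V_0}g(u)x_t(u)$, both processes therefore have
\[
\mu^+\leq rZ+Q^{-5},\qquad\mu^-\geq(1-Q^{-2})Z,\qquad Z_0\leq4Q^{-8}.
\]
Apply Lemma~\ref{lem:drift} with $y=z=Q^{-3}/4$, $\alpha=1/(8Q)$ and $b=4Q^{-9}$. Except
with negligible probability, $Z_t\leq Q^{-3}/2$ up to time $2T$. Finally
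$(Wx_t)(v)\leq\psi_W(v)+Z_t$. Take a union bound over $v$.
\end{proof}

\subsection{Approximate Duality}

\begin{theorem}[Reduction]\label{thm:reduction}
Let $W$ be tame, $\gamma$ admissible, $X$ and $Y$ light, and $t\leq2T$. Then
\[
\hat p_{W,\,\gamma+Q^{-2}\one_B}(t;X,Y)\;\lap\;p_{W,\gamma}(t;X,Y)\;\lap\;
\hat p_{W,\gamma}(t;X,Y).
\]
\end{theorem}

\begin{proof}
Let $\hat\gamma$ be $\gamma$ or $\gamma+Q^{-2}\one_B$. Run the SIS process $\xi$ from $X$.
Independently, run the capped hybrid process $x$ from $\one_Y$, with the rates
$\hat\gamma$ reversed in time. Define
\[
\cD(S,x)=\prod_{u\in S}(1-x(u)),\qquad\cD_u=\cD(S\setminus\{u\},x),\qquad
f(s)=\E\,\cD(\xi_s,x_{t-s}).
\]
Then $f(t)=1-p_{W,\gamma}$. By Lemma~\ref{lem:pressure}, $f(0)$ differs negligibly from
$1-\hat p_{W,\hat\gamma}$.

\textbf{Step 1: The two generators.}
The SIS generator, acting on $S$, gives
\[
\cL\cD=\sum_{u\in S}\gamma_ux(u)\cD_u-\cD\,\one_S^\top Wx
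+\cD\sum_{u\in S}(W\one_S)(u)\,x(u).
\]
In the last sum the terms with $u\in U$ vanish, because there $x(u)(1-x(u))=0$.

The function $\cD$ is affine in each coordinate of $x$. So the hybrid generator
$\hat\cL$ gives $-\sum_{u\in S}\cD_u\cdot(\text{drift of }x(u))$. When the cap is not
exceeded, this is
\[
\hat\cL\cD=\sum_{u\in S}\hat\gamma_ux(u)\cD_u-\cD\,\one_S^\top Wx
-\sum_{u\in S\cap B}(Wx)(u)\,x(u)\cD_u .
\]
Subtracting,
\begin{equation}\label{eq:dual}
(\cL-\hat\cL)\cD=\sum_{u\in S\cap B}x(u)\,\cD_u
\Bigl[\gamma_u-\hat\gamma_u+(Wx)(u)+(1-x(u))(W\one_S)(u)\Bigr].
\end{equation}
The core terms cancel in every state, so $|(\cL-\hat\cL)\cD|\leq4n^2$ even when the cap
is exceeded.

\textbf{Step 2: The sign of the error.}
For almost every $s$, we have $f'(s)=\E[(\cL-\hat\cL)\cD(\xi_s,x_{t-s})]$. Outside the
exceptional events of Lemma~\ref{lem:pressure}, the last two terms in the bracket of
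\eqref{eq:dual} sum to a number in $[0,2Q^{-3}]$. The bracket is then nonnegative if
$\hat\gamma=\gamma$, and nonpositive if $\hat\gamma=\gamma+Q^{-2}\one_B$. Integrating over
$[0,t]$ gives $f(0)\lap f(t)$ in the first case and $f(t)\lap f(0)$ in the second.
\end{proof}

Only the sign of \eqref{eq:dual} was used. This is why the error does not accumulate
over a long horizon.

\subsection{Comparing Hybrid Processes}

At late times the hybrid process depends on the bulk only through walks that start in the
core.

\begin{lemma}[Walk comparison]\label{lem:walks}
Let $W$ and $W'$ be tame, with $W_{VU}\leq W'_{VU}$ and
\[
(W_{BB})^jW_{BU}\leq(W'_{BB})^jW'_{BU}\qquad\text{for }0\leq j\leq Q^2.
\]
Let $\gamma$ be admissible and equal to a constant $\gamma_B\geq1$ on $B$. Then
$\hat p_{W,\gamma}(t;X,Y)\lap\hat p_{W',\gamma}(t;X,Y)$ for all $X,Y$ and
$Q^2\leq t\leq2T$.
\end{lemma}

\begin{proof}
Let $z_s$ be the restriction of $x_s$ to $U$, and let $K_s=e^{s(W_{BB}-\gamma_BI)}$.
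Primes denote the same objects for $W'$. Solving \eqref{eq:ode} gives
\begin{equation}\label{eq:solve}
x_s|_B=K_s\one_{Y\cap B}+\int_0^sK_{s-u}W_{BU}\,z_u\,du .
\end{equation}
The vector of infection rates on $U$ is $W_{UU}z_s+W_{UB}\,x_s|_B$.

Expand $K_sW_{BU}=\sum_je^{-\gamma_Bs}\frac{s^j}{j!}(W_{BB})^jW_{BU}$. By (T1) and (T2),
the terms with $j>Q^2$ contribute at most $\sqrt n\,e^{-Q/2}$ to each entry. Hence
$K_sW_{BU}\lap K'_sW'_{BU}$, uniformly in $s$. Transposing gives
$W_{UB}K_s\lap W'_{UB}K'_s$.

It follows from \eqref{eq:solve} that, as long as $z\leq z'$ has held, each infection
rate of $z$ exceeds that of $z'$ by at most a negligible amount. Use the same recovery
clocks for both processes, and generate their infections by thinning the same Poisson
measures. Then $z\leq z'$ on $[0,t]$ except with negligible probability.

Since $\|K_t\|_2\leq e^{-Q/2}$, the first term of \eqref{eq:solve} is negligible at time
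$t$. Thus $x_t\lap x'_t$ on this event. The function
$1-\prod_{u\in X}(1-x(u))_+$ is nondecreasing and $1$-Lipschitz in each coordinate, and
the claim follows.
\end{proof}

\section{A Sparsifier for the Exact Process}\label{sec:sparsifier}

\subsection{The Sampling Scheme}

Write $A=A_G$, and define the hubs by
\[
V_1=\{v:d_v>Q^{-43}\lambda^2\},\qquad h=|V_1|.
\]
If $\lambda\leq Q^{12}$, we take $H=G$. For the rest of this subsection assume
$\lambda>Q^{12}$, so in particular $Q\leq n$. Let $\lambda_0=\lambda_1(A_{V_0V_0})$ and
\[
\beta_*=\min\{e^{-1/Q}/\lambda_0,\;Q^{11}/\lambda\},\qquad
U=V_1\cup\{v\in V_0:\psi_{\beta_*A}(v)>Q^{-6}\},
\]
with $1/0=\infty$. Summing the geometric series gives
$\|\psi_{\beta_*A}\|_2\leq4Q\beta_*\lambda\sqrt h\leq4Q^{12}\sqrt h$. Therefore
$|U|\leq17Q^{36}h$.

Let $\cF$ consist of the following nonnegative vectors, extended by zero to $V$:
\[
\be_a,\qquad(A_{BB})^jA_{BU}\be_a,\qquad(A_{V_0V_0})^jA_{V_0V_1}\one
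\qquad(a\in U,\ 0\leq j<Q^2).
\]
There are at most $(h+1)Q^{39}$ of them.

\begin{definition}[Hub-aware sampling]\label{def:sampling}
Keep each edge $e=uv$ independently with probability
\[
\pi_e=\min\Bigl\{1,\;Q^{43}\Bigl[R_e+\frac1\lambda+\frac{d_u+d_v}{\lambda^2}
+\sum_{f\in\cF}\Bigl(\frac{f(v)}{(Af)(u)}+\frac{f(u)}{(Af)(v)}\Bigr)\Bigr]\Bigr\},
\]
where $0/0=0$. A kept edge has weight $1/\pi_e$ in $H$.
\end{definition}

Since $\be_a\in\cF$ for $a\in U$, every edge meeting $U$ is kept with weight $1$. Put
$\delta=Q^{-3}$.

\begin{lemma}[Properties of the sample]\label{lem:sample}
Except with negligible probability:
\begin{enumerate}[label=(\roman*),nosep]
\item $H$ has at most $n(h+1)Q^{83}$ edges;
\item $(1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G$ and $\|A_H-A\|_2\leq Q^{-13}\lambda$;
\item $\|A_H\be_v\|_2^2\leq2Q^{-43}\lambda^2$ for all $v\in V_0$;
\item $e^{-\delta}Af\leq A_Hf\leq e^\delta Af$ for all $f\in\cF$.
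\end{enumerate}
\end{lemma}

\begin{proof}
(i) Summed over the edges, the term of each $f\in\cF$ is at most $n$. By
\eqref{eq:basic}, so is each of the other three terms. The expected number of edges is
thus at most $2n(h+1)Q^{82}$. Apply the Chernoff bound.

(ii) Only edges with $\pi_e<1$ contribute fluctuations. In
$L_G^{+/2}(L_H-L_G)L_G^{+/2}$, both the summand bound and the variance are at most
$Q^{-43}$, as in~\cite{ss}. In $A_H-A$, the summands have norm at most $Q^{-43}\lambda$.
Their variance matrix is diagonal with entries at most $Q^{-43}\lambda^2$, because
\begin{equation}\label{eq:weight}
1/\pi_{uv}\leq Q^{-43}\lambda^2/d_v
\end{equation}
whenever $\pi_{uv}<1$. Matrix Bernstein gives both claims.

(iii) For $v\in V_0$, inequality \eqref{eq:weight} also holds when $\pi_{uv}=1$. By (ii),
the weighted degree of $v$ in $H$ is at most $2d_v$. Multiply the two bounds.

(iv) The sum $(A_Hf)(u)$ has mean $(Af)(u)$. Its terms are independent, and each random
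term is at most $Q^{-43}(Af)(u)$. Apply the Chernoff bound and a union bound.
\end{proof}

From now on assume (i)--(iv). Induction on $j$ using (iv) gives
\begin{equation}\label{eq:walkcounts}
e^{-j\delta}(A_{BB})^jA_{BU}\leq((A_H)_{BB})^j(A_H)_{BU}\leq e^{j\delta}(A_{BB})^jA_{BU}
\qquad(j\leq Q^2).
\end{equation}
The same bounds hold for the vectors $(A_{V_0V_0})^jA_{V_0V_1}\one$ and their analogues
in $H$.

\begin{lemma}[The tame range reaches the threshold]\label{lem:range}
Let $F\in\{G,H\}$. Then $\beta A_F$ is tame for every $\beta\leq e^\delta\beta_*$, and
$\beta_F(T)\leq e^{3/Q}\beta_*$.
\end{lemma}

\begin{proof}
\emph{Tameness.}
By (iii) and the definition of $V_1$, condition (T1) holds for all $\beta\leq2\beta_*$.
Condition (T2) follows from
\[
\beta(\lambda_0+Q^{-13}\lambda)\leq e^\delta(e^{-1/Q}+Q^{-2})\leq1-1/(2Q).
\]
For $j\leq Q^2$, the $j$th term of $\psi_{\beta A_F}$ is at most
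$e^{(2j+1)\delta}\leq2$ times that of $\psi_{\beta_*A}$. The remaining terms have
negligible sum, by (T1) and (T2). So $\psi_{\beta A_F}\lap2Q^{-6}$ on $B$, which gives
(T3).

\emph{The threshold.}
Suppose first that $\beta_*=e^{-1/Q}/\lambda_0$. The restriction of
$e^{3/Q}\beta_*A_F$ to $V_0$ has top eigenvalue at least
$e^{2/Q}-2Q^{-2}\geq e^{1/Q}$, and its rows satisfy (T1). Apply
Proposition~\ref{prop:mf}.

Otherwise $\beta_*=Q^{11}/\lambda<1$. If $\Delta\geq Q^{-21}\lambda^2$, then a vertex of
maximum degree is a hub, and its star lies in $F$ with unit weights. Since
$\beta_*^2\Delta\geq Q$, Lemma~\ref{lem:star}(ii) gives $\beta_F(T)\leq\beta_*$. If
$\Delta<Q^{-21}\lambda^2$, then every row of $(2/\lambda)A_F$ has norm at most $Q^{-10}$,
and its top eigenvalue is at least $3/2$. Proposition~\ref{prop:mf} gives
$\beta_F(T)\leq2/\lambda\leq\beta_*$.
\end{proof}

\subsection{Main Theorem}

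\begin{theorem}[Exact SIS sparsification]\label{thm:main}
Let $G$ be an unweighted graph on $n$ vertices with $m\geq1$ edges. Let
$\eps\in(0,1/2]$, $T\geq n$ and $Q=\lceil C_0\eps^{-1}\log T\rceil$. With probability at
least $1-T^{-10}$, the reweighted subgraph $H$ constructed above has at most
\[
\min\{m,\;n(h+1)Q^{83}\}\;\leq\;2n^{4/3}Q^{83}
\]
edges, and all of the following hold.
\begin{enumerate}[label=(\alph*)]
\item $(1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G$ and
$\|A_H-A_G\|_2\leq\eps\lambda_1(A_G)$.
\item For every $t\in[Q^4,T]$,
\[
e^{-\eps}\beta_G(t/4)\leq\beta_H(t)\leq e^\eps\beta_G(4t).
\]
\item Let each of $X$ and $Y$ be either $V$ or a set of at most $Q$ vertices. For every
$t\in[Q^4,T]$ and every $\beta\leq e^{-\eps}\beta_G(T)$,
\[
p_G^{-\eps}(\beta,t;X,Y)-T^{-10}\leq p_H(\beta,t;X,Y)\leq
p_G^{\eps}(\beta,t;X,Y)+T^{-10}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:basic}, $h\leq nQ^{86}/\lambda^2$. So either $\lambda\leq n^{1/3}Q^{43}$ and
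$m\leq n^{4/3}Q^{43}$, or $h\leq n^{1/3}$. This proves the displayed inequality for the
size. If $\lambda\leq Q^{12}$, then $H=G$ has at most $nQ^{12}$ edges, and the claims
follow from monotonicity. Otherwise Lemma~\ref{lem:sample} gives the size and (a).

\textbf{Step 1: Light sets.}
Fix $\beta\leq\beta_*$. Let $\gamma$ be admissible and equal to $1$ on $V_0$, and put
\[
W=\beta A_H,\qquad W^\pm=e^{\pm\delta}\beta A_G,\qquad\gamma^\pm=\gamma\mp Q^{-2}\one_B.
\]
The three matrices are tame by Lemma~\ref{lem:range}. By \eqref{eq:walkcounts}, the pairs
$(W^-,W)$ and $(W,W^+)$ satisfy the hypotheses of Lemma~\ref{lem:walks}. For light $X,Y$
and $Q^2\leq t\leq2T$, that lemma and Theorem~\ref{thm:reduction} give
\begin{equation}\label{eq:chain}
p_{W^-,\gamma^-}\lap\hat p_{W^-,\gamma^-}\lap\hat p_{W,\gamma^-}\lap p_{W,\gamma}
\lap\hat p_{W,\gamma}\lap\hat p_{W^+,\gamma}\lap p_{W^+,\gamma^+}.
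\end{equation}

\textbf{Step 2: The full vertex set.}
Now let $\gamma\equiv1$, let $X,Y$ be as in (c), and suppose that $k\in\{0,1,2\}$ of them
equal $V$. If $X=V$, replace $X$ by $V_1$ and switch off recovery at the hubs during
$[0,Q^2]$. If $Y=V$, replace $Y$ by $V_1$ and do the same during $[t-Q^2,t]$. Let $q(t)$
be the resulting infection probability, and $p(t)$ the original one. In each of the three
systems, for $t\geq Q^4$,
\[
p(t)\lap q(t)\leq p(t-kQ^2).
\]
For the first inequality, \eqref{eq:first} and (T2) show that the probability that some
infection path avoids the hubs throughout a given interval of length $Q^2$ is negligible.
Any other path from $X$ to $Y$ yields a path in the modified system. For the second,
restrict a path to the unmodified time interval.

Apply \eqref{eq:chain} to $q$. For $Q^4\leq t\leq T$ this gives
\[
p_{W^-,\gamma^-}(t+kQ^2)\lap p_{W,\gamma}(t)\lap p_{W^+,\gamma^+}(t-kQ^2).
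\]
Each time shift is equivalent to multiplying all rates by a factor within $2Q^{-2}$ of
$1$. By monotonicity,
\begin{equation}\label{eq:sandwich}
p_G^{-1/Q}(\beta,t;X,Y)\lap p_H(\beta,t;X,Y)\lap p_G^{1/Q}(\beta,t;X,Y)
\qquad(\beta\leq\beta_*).
\end{equation}
Lemma~\ref{lem:range} gives $\beta_*\geq e^{-3/Q}\beta_G(T)$, so (c) follows.

\textbf{Step 3: The threshold.}
Take $X=Y=V$ in \eqref{eq:sandwich} and rescale time. For $\beta\leq\beta_*$,
\[
s_G(e^{-2/Q}\beta,2t)-T^{-10}\leq s_H(\beta,t)\leq s_G(e^{2/Q}\beta,t/2)+T^{-10}.
\]
Suppose that $\beta<e^{-3/Q}\beta_G(t/4)$. Then $\beta\leq\beta_*$ and
$s_G(e^{2/Q}\beta,t/2)\leq s_G(e^{2/Q}\beta,t/4)^2<1/4$. Thus $s_H(\beta,t)<1/2$, which
proves the lower bound in (b).

Next let $\beta=e^{2/Q}\beta_G(4t)$. If $\beta\leq\beta_*$, then
$s_H(\beta,t)\geq2^{-1/2}-T^{-10}>1/2$, so $\beta_H(t)\leq\beta$. If $\beta>\beta_*$,
Lemma~\ref{lem:range} gives $\beta_H(t)\leq e^{3/Q}\beta$. In both cases
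$\beta_H(t)\leq e^{5/Q}\beta_G(4t)\leq e^\eps\beta_G(4t)$.
\end{proof}

\begin{remark}[Interventions at hubs]
In \eqref{eq:chain} the recovery rates at the hubs are arbitrary and may vary in time.
For light sets and $\beta\leq\beta_*$, one sample $H$ therefore serves for every
prescribed schedule of treatment at the hubs.
\end{remark}

\subsection{Corollaries for Specific Graph Families}

\begin{corollary}[Near-linear size]\label{cor:families}
Fix constants $c,\alpha>0$. The sparsifier of Theorem~\ref{thm:main} has $nQ^{O(1)}$
edges in each of the following cases:
\begin{enumerate}[label=(\roman*),nosep]
\item the $i$th largest degree is at most $c\Delta i^{-\alpha}$ for all $i$ (power-law
degrees);
\item $\Delta\leq c\lambda$ (in particular, regular and nearly regular graphs);
\item $\lambda\geq\sqrt n$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), hubs have degree above $Q^{-43}\Delta$, so $h\leq(cQ^{43})^{1/\alpha}$. In
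case (ii), either $\lambda\geq cQ^{43}$ and $h=0$, or $m\leq cnQ^{43}$. In case (iii),
$h\leq nQ^{86}/\lambda^2\leq Q^{86}$.
\end{proof}

\section{Lower Bounds and Tightness}\label{sec:lower}

\subsection{The Laplacian Condition Does Not Suffice}

\begin{proposition}[Distortion by edge deletion]\label{prop:deletion}
Fix $\eps\in(0,1/2]$. For infinitely many $n$, there is a connected $n$-vertex graph $G$
with an unweighted subgraph $H$ such that $(1-\eps)L_G\preceq L_H\preceq L_G$, while
$\lambda_1(A_G)/\lambda_1(A_H)$ and $\beta_H(n)/\beta_G(n)$ are both
$\Omega_\eps(n^{1/4})$.
\end{proposition}

\begin{proof}
Let $s=\lceil2/\eps\rceil$. Join each pair among $k$ vertices by $s$ new paths of length
two to form $H$. Add the clique $K_k$ on these vertices to form $G$. Then
$n=\Theta_\eps(k^2)$.

Since $(x_a-x_b)^2\leq2(x_a-x_w)^2+2(x_w-x_b)^2$, we have $L_{K_k}\preceq(2/s)L_H$. This
gives the Laplacian condition. However, $\lambda_1(A_G)\geq k-1$ and
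$\lambda_1(A_H)=\sqrt{2s(k-1)}$. For large $k$, Proposition~\ref{prop:mf} applied to the
clique gives $\beta_G(n)\leq2/(k-1)$, and \eqref{eq:first} gives
$\beta_H(n)\geq1/(2\lambda_1(A_H))$.
\end{proof}

Here $|\lambda_1(A_H)-\lambda_1(A_G)|=(1-o(1))\lambda_1(A_G)$. Letting $\eps\to0$ slowly
makes this $\omega(\eps\lambda_1(A_G))$, as asked for in~\cite{steier}.

\subsection{Tightness for Point-to-Point Probabilities}

\begin{theorem}[The exponent $4/3$]\label{thm:lower}
Let $\eps=1/2$ and $T=n^3$. For every large $n$ there is an unweighted $n$-vertex graph
$G$ with the following property. Let $H$ be any weighted graph on $V$ with weights at most
$n^2$. If $H$ satisfies Theorem~\ref{thm:main}(c) for all singletons $X$ and $Y$, then it
has at least $n^{4/3}/(\log n)^{O(1)}$ edges.
\end{theorem}

The bound on the weights holds for every Laplacian sparsifier, since its weighted degrees
are at most $2n$.

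\begin{proof}
\textbf{Step 1: The graphs.}
Let $\ell=\log n$ and $t_0=\ell^5\geq Q^4$. For a large constant $c$, put
$k=\lfloor n^{1/3}\ell^{-c}\rfloor$ and $D=\lfloor n/(3k)\rfloor$. Take $k$ disjoint stars
with $D$ leaves each, and $kD$ \emph{probes} indexed by $(i,j)\in[k]\times[D]$. Pad with
isolated vertices.

For each probe $(i,j)$ and each center $z$, we may or may not join the probe to the $j$th
leaf of $z$. If we do, we call the probe \emph{linked} to $z$. This gives $2^{k^2D}$
graphs. Each probe has at most $k$ neighbors, and each leaf has at most $k$ probe
neighbors.

Define $\beta$ by $\beta^2D=(6e^2/c_1)\log\ell$, and let $b=e\beta$. Then
$bk\leq\ell^{-c}$ for large $n$. After a constant rescaling of time, $p_G^{\eps}$ and
$p_G^{-\eps}$ correspond to recovery rate $1$ and infection rates $b$ and $\beta/e$,
respectively.

\textbf{Step 2: An isolated star at rate $b$.}
Start from the center. Let $\iota_t$ indicate that the center is infected, let $j_t$
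count the infected leaves, and put $m_*=\E\int_0^\infty\iota_t\,dt\geq1$. Consider
\[
\Psi=(2+b^2D)^{-\iota}(1+b)^{-j}\in(0,1].
\]
If $\iota=0$, its drift is at least $(jb-jb)\Psi=0$. If $\iota=1$, its drift is at least
$(1+b^2D-b^2D)\Psi=\Psi$. Hence $\E\int\iota_t\Psi_t\,dt\leq1$. Counting infections of
leaves gives $\E\int j_t\,dt\leq bDm_*$. Jensen's inequality for the probability measure
$\iota_t\,dt\,d\!\Pr/m_*$ now yields
\[
m_*\leq(2+b^2D)\,e^{b^2D}=\ell^{O(1)},
\]
with an exponent that does not depend on $c$.

Started from a leaf, the expected infected time $m'$ of the center satisfies
$m'\leq\frac b{1+b}(m_*+m')$ by additivity. So $m'\leq bm_*$, and the expected total
infected time of the leaves is at most $1+b^2Dm_*$. Fix $c$ so large that
$\rho:=bk(1+b^2Dm_*)$ satisfies $\rho m_*\to0$.

\textbf{Step 3: Unlinked pairs.}
By additivity and the Markov property, the expected infected time of a vertex in a star
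of $G$ is at most the sum, over initial and incoming infections of that star, of its
value in an isolated star. Start the process at rate $b$ from a probe $u$, and let $P$ be
the expected total infected time of the probes. Then the leaves have expected total
infected time at most $\rho P$. So $P\leq1+bk\rho P$, and $P\leq1+2\rho$.

The probe $u$ contributes at least $1$ to $P$, so the others contribute at most $2\rho$.
Each probe has at most one neighbor in the star of $z$. If $u$ is not linked to $z$, the
expected infected time of $z$ is therefore at most $2\rho b^2m_*$. Thus
\begin{equation}\label{eq:unlinked}
\int_{t_0}^Tp_G^\eps(\beta,t;u,z)\,dt=o(\beta^2).
\end{equation}

The same estimates bound the expected total infected time of all vertices by $4$ when
starting from a probe, and by $5(1+m_*+bDm_*)\leq n$ when starting from any vertex. So
the mean extinction time from $V$ at rate $b$ is at most $n^2$. Hence $\beta_G(T)\geq b$,
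and $\beta$ lies in the range of Theorem~\ref{thm:main}(c).

\textbf{Step 4: Linked pairs.}
Run the process at rate $\beta/e$ from a probe $u$ linked to $z$. With probability
$\Omega(\beta^2)$, the center $z$ is infected at time $1$. Since
$e^{c_1(\beta/e)^2D}=\ell^6$, Lemma~\ref{lem:star} shows that the infection then survives
within the star to time $3t_0$ with probability at least $1/3$. Outside an event of
conditional probability $De^{-t_0}$, such survival requires $z$ to be infected at some
time in $[2t_0,3t_0]$. It then stays infected for a unit of time with probability $1/e$.
Undoing the rescaling of time,
\begin{equation}\label{eq:linked}
\int_{t_0}^Tp_G^{-\eps}(\beta,t;u,z)\,dt=\Omega(\beta^2).
\end{equation}

\textbf{Step 5: Counting.}
Round the weights of $H$ down to multiples of $n^{-20}$. By the graphical construction,
this changes $\int_{t_0}^Tp_H(\beta,t;u,z)\,dt$ by at most $n^{-18}T^2=o(\beta^2)$. By
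\eqref{eq:unlinked} and \eqref{eq:linked}, the rounded graph determines which pairs are
linked, and so determines $G$. There are at most $n^{25s}$ rounded graphs with at most $s$
edges. Some $G$ in the family therefore requires
\[
s\geq\frac{k^2D}{25\log_2n}=\frac{n^{4/3}}{(\log n)^{O(1)}}.\qedhere
\]
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

\subsection{Implications for Epidemic Modeling}

For long simulations, the sampler should preserve the weighted walk counts from each core
vertex to each other vertex, with small \emph{relative} error. Together with the spectral
and row-norm bounds of Lemma~\ref{lem:sample}, this is sufficient.
Definition~\ref{def:sampling} achieves it by linear algebra, without simulating the
epidemic or estimating the lifetime of any hub. The exponent $4/3$ balances the
$O(n\lambda)$ edges of the graph against the $\widetilde O(n^2/\lambda^2)$ pairs
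consisting of a vertex and a hub.

\subsection{Open Questions}

Theorem~\ref{thm:lower} uses point-to-point probabilities that are polynomially small. It
says nothing about the threshold alone, for which we prove near-linear size only when
hubs are few.

\begin{openproblem}
Does every unweighted graph have a reweighted subgraph with $\widetilde O(n)$ edges that
satisfies Theorem~\ref{thm:main}(a) and (b)?
\end{openproblem}

\subsection{Scope}

Theorem~\ref{thm:main} assumes an unweighted input graph. Part (c) does not cover rates
above $e^{-\eps}\beta_G(T)$, times below $Q^4$, or large initial and target sets other
than $V$. The powers of $Q$ were chosen for convenience and are far too large for the
bounds to be used numerically.

\end{document}
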